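# Exact Multi-scale Low Rank Matrix Decomposition at the Optimal Order of Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-scale low rank decomposition splits a matrix into block-wise low rank components by minimizing a weighted sum of block-wise nuclear norms. The known guarantee of exactness uses weights that depend on the unknown components. It also needs an incoherence condition that fails once a fine scale is occupied everywhere. We prove that, for random singular vectors, the program is exact with explicit weights while the degrees of freedom fill a constant fraction of the entries. The constant does not depend on the matrix size or the number of scales, and the side lengths of consecutive block scales may differ by only a factor of two. The weights recommended by Ong and Lustig tolerate an outlier fraction of order $1/\log(MN)$ in an $M\times N$ matrix. Removing their logarithmic term raises this to a constant fraction. We show that these orders cannot be improved.

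## I. Introduction

A data matrix can be correlated over small patches, over larger regions and globally, all at once. Ong and Lustig [1] model such a matrix as a sum of components, each of low rank on the blocks of one partition, and they separate the components by a convex program. Low rank + sparse decomposition is the case of two scales.

Their main theorem gives exact separation under a deterministic incoherence condition, and it leaves two gaps. First, the admissible regularization parameters depend on the unknown components. The parameters used in practice depend only on the dimensions, and their justification in the noiseless case is left open in [1]. Second, the condition excludes the signals that make the most use of the model. It fails whenever two nonzero scales have side lengths within a factor of 16. It also fails whenever every block of one scale is nonzero and a coarser scale is present, even if all ranks are one.

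In this paper, we close both gaps for components with random singular vectors on two-sided partitions. Sections II and III give the model and the program. Section IV shows that explicit parameters give exact decomposition with a constant number of degrees of freedom per entry, however these are shared among the scales. Section V shows that the result is optimal up to constants. The proofs are in the appendices.

### Related work

The theorem of [1] extends the rank-sparsity analysis of Chandrasekaran et al. [2], which Hsu et al. [3] sharpened for two components. Li et al. [4] give a condition of the same type for sums of reshuffled low rank matrices. Candès et al. [5] recover an $n\times n$ matrix of coherence $\mu$ and rank $O(n/(\mu\log^2 n))$ from a constant fraction of randomly placed outliers, but they treat only two scales. McCoy and Tropp [6] find phase transitions for many components when each structure is randomly rotated in the whole ambient space. Such rotations destroy the nesting of the blocks. Lock et al. [7] use weights of the form $\sqrt m+\sqrt n$ for linked matrices and study when the minimizer is unique. We know of no earlier guarantee for nested scales that has explicit weights or reaches the order of the degrees of freedom.

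Our proof borrows several tools. Lemma A.1 iterates the Maurey–Pisier inequality [8] in the manner of Adamczak and Wolff [9]. Lemma A.2 is a second order version of a moment comparison of Haagerup and Thorbjørnsen [10] and Buchholz [11], as presented by Pisier [12]. It is stated through flattenings, as in [13]. The clipping in our dual certificate is inspired by the truncation algorithm of Lyubarskii and Vershynin [14].

## II. Multi-scale Low Rank Matrix Modeling

We consider real $M\times N$ matrices and the two-sided partitions $P_1,\dots,P_L$ of [1], with $L\ge2$. The partition $P_i$ is a regular grid of $m_i\times n_i$ blocks, and $m_1=n_1=1$. The ratios $m_{i+1}/m_i$ and $n_{i+1}/n_i$ are integers, each at least 2. We fix $\kappa\geq 1$ with $1/\kappa\le m_i/n_i\le\kappa$ for all $i$.

Let $\mathcal B=P_2\cup\dots\cup P_L$. A block $b\in\mathcal B$ has row set $I_b$, column set $J_b$ and size $m_b\times n_b$. Any two blocks are nested or disjoint. The operator $R_b$ sets all entries outside $b$ to zero. We observe
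$$Y=\sum_{i=1}^L X_i,\qquad X_i=\sum_{b\in P_i}U_bS_bV_b^\top\quad(i\ge2).$$
Here $U_b$ and $V_b$ have $r_b\ge0$ orthonormal columns, supported on $I_b$ and $J_b$ respectively. The ranks $r_b$ are fixed and may vary from block to block.

We assume that all the $U_b$ and $V_b$ are independent and uniformly distributed. The positive diagonal matrices $S_b$ are arbitrary and may depend on everything else.

The component $X_1$ holds the outliers. We write $\Omega$ for its support and $E_1$ for its sign matrix. Its magnitudes are arbitrary. We call $E_1$ *random of density $p$* if its entries are independent of each other and of the singular vectors, and equal $1,-1,0$ with probabilities $p/2,p/2,1-p$.

## III. Convex Formulation and Regularization Parameters

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the spectral, Frobenius and nuclear norms. The block-wise nuclear norm of scale $i$ and its dual are
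$$\|X\|_{(i)}=\sum_{b\in P_i}\|R_bX\|_{\rm nuc},\qquad \|X\|_{(i)}^*=\max_{b\in P_i}\|R_bX\|.$$
The program of [1] is
$$\text{minimize }\ \sum_{i=1}^L\lambda_i\|X_i'\|_{(i)}\quad\text{subject to}\quad \sum_{i=1}^LX_i'=Y.\tag{1}$$
We say that it is *exact* if $\{X_i\}$ is its unique minimizer.

We study two choices of parameters. The first is the recommendation of [1]:
$$\lambda_i=\sqrt{m_i}+\sqrt{n_i}+\sqrt{\log\frac{MN}{\max(m_i,n_i)}}.\tag{2}$$
The second omits the last term:
$$\lambda_i=\sqrt{m_i}+\sqrt{n_i}.\tag{3}$$
For $b\in P_i$ we write $\lambda_b=\lambda_i$.

## IV. Theoretical Analysis for Exact Decomposition

We first recall the optimality conditions. We then explain where incoherence breaks down, define the quantity that replaces it, and state the main result.

### A. Subdifferentials

For $b\in\mathcal B$, let $E_b=U_bV_b^\top$. Let $T_b$ be the space of matrices $U_bB^\top+AV_b^\top$ with $A$ supported on the rows $I_b$ and $B$ on the rows $J_b$. The orthogonal projection onto $T_b$ is
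$$\mathcal P_bZ=R_bZ-(I-U_bU_b^\top)(R_bZ)(I-V_bV_b^\top).$$
For $i\ge2$, put $E_i=\sum_{b\in P_i}E_b$ and $T_i=\sum_{b\in P_i}T_b$. Let $T_1$ consist of the matrices supported on $\Omega$. By the usual description of the subdifferential [1], $\{X_i\}$ minimizes (1) if and only if some matrix $Q$ satisfies
$$\mathcal P_{T_i}Q=\lambda_iE_i,\qquad \|\mathcal P_{T_i^\perp}Q\|_{(i)}^*\le\lambda_i\qquad(i=1,\dots,L).\tag{4}$$

### B. Incoherence and load

Let $\mu_{ij}=\max\{\|Z\|_{(i)}^*:Z\in T_j,\ \|Z\|_{(j)}^*\le1\}$. The hypothesis of [1, Theorem V.1] is
$$\sum_{j\ne i}\mu_{ij}\lambda_j/\lambda_i<1/2\qquad(i=1,\dots,L).\tag{5}$$

**Proposition IV.1.** *Let $i<j$ and $X_j\ne0$. Suppose that some column of some scale-$j$ block passes through $k$ nonzero blocks of $X_i$. If $k\ge m_j/(16m_i)$, then (5) fails for all positive parameters, whatever the singular vectors are.*

We therefore count parameters instead. A block of rank $r_b$ has $r_b(m_b+n_b-r_b)$ degrees of freedom, spread over $m_bn_b$ entries. We define the *load* as the following maximum over entries $e$:
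$$\rho=\max_e\sum_{b\in\mathcal B:\ e\in b}\frac{r_b(m_b+n_b)}{m_bn_b}.$$

### C. Main Result

**Theorem IV.2.** *There is $\gamma>0$, depending only on $\kappa$, with the following property. Suppose that*
$$\rho\le\gamma\qquad\text{and}\qquad n_2\ge\gamma^{-1}\log(MN),$$
*and that one of the following holds.*

*(a) The parameters are (2), and $E_1$ is any fixed sign matrix with $\lambda_1\|E_1\|_{(i)}^*\le\gamma\lambda_i$ for all $i\ge2$.*

*(b) The parameters are (3), and $E_1$ is random of density $p\le\gamma$.*

*Then the program (1) is exact with probability at least $1-(MN)^{-10}$.*

For example, take an $N\times N$ matrix and all dyadic block sizes from order $\log N$ up to $N$. Every block of scale $i$ may have rank $r_i$, provided that $\sum_{i\ge2}r_i/n_i\le\gamma/2$. In case (b), a constant fraction of the entries may be corrupted as well.

Case (a) also covers random outliers. If $E_1$ is random of density $p$, then with probability at least $1-(MN)^{-10}$,
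$$\|E_1\|_{(i)}^*\le C_\kappa\big(\sqrt{pn_i}+\sqrt{\log(MN)}\big)\quad\text{for all } i.$$
This follows from Chernoff's bound for the support, the comparison of random signs with Gaussians, and fact (F3) below. So (a) holds when $p\le\gamma'/\log(MN)$ and $n_2\ge\log^2(MN)/\gamma'$, for some $\gamma'(\kappa)>0$.

Theorem IV.2 is proved in Appendix A, and Proposition IV.1 in Appendix B.

## V. Theoretical Limits of Exact Decomposition

The orders of the load, the outlier density and the block size are all forced.

**Proposition V.1.** *Fix positive parameters $\lambda_i$.*

1. *If $E_1$ is fixed and $|\Omega|+\sum_{b\in\mathcal B}r_b(m_b+n_b-r_b)>MN$, then (1) is exact with probability zero. This applies whenever the rank is constant on each scale and $\rho>2$.*
2. *If the parameters are (2), $n_2\ge16\log(MN)$ and (1) is exact, then $|\Omega|\le7MN/\log(MN)$.*
3. *If $E_1$ is random of density $p$ and $r_b\ge1$ for all $b\in P_2$, then (1) is exact with probability at most $\exp(-p^{n_2}MN/n_2)$.*

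By the third statement, a constant density of outliers requires $n_2$ to be at least of order $\log(MN)$. The proof is in Appendix B.

## VI. Discussion

For generic components, the multi-scale program works up to a constant fraction of the limit set by counting parameters, and adding scales does not lower this fraction. The recommendation (2) is justified in the noiseless case. Its logarithmic term does limit the density of outliers, and (3) removes that limit.

Our theorem is probabilistic, so it does not contain the deterministic statement of [1]. It needs bounded aspect ratios and decimation in both dimensions, and we have not tried to optimize $\gamma$. Elongated blocks and the exact phase transition remain open.

## Appendix A. Proof of Theorem IV.2

We construct a dual certificate by iteration. As long as an iterate obeys certain spectral bounds, the next one is a Lipschitz function of the underlying Gaussian variables. Polynomials in Lipschitz functions are dominated by Gaussian chaoses, and the resulting estimates restore the spectral bounds.

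### Conventions

Let $s=\lceil\log(MN)\rceil$. We take $\delta>0$ small in terms of $\kappa$, and set $\gamma=\delta^2$ and $\tau=\log(1/\delta)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in everything except $\kappa$.

The hypotheses give $MN\ge1/\delta$. For every entry $e$ and every $b\in\mathcal B$, they also give
$$\sum_{b'\in\mathcal B:\,e\in b'}\frac{r_{b'}+s}{n_{b'}}\le\delta,\qquad 1\le\frac{\lambda_b}{\sqrt{m_b}+\sqrt{n_b}}\le\frac54.\tag{6}$$

From now on, blocks belong to $\mathcal B$. Two intersecting blocks $b,c$ are *near* if $1/\tau\le n_b/n_c\le\tau$, and *far* otherwise. Each block is near $O(\tau^2)$ blocks. A *line* is a row or a column of a scale-2 block. A set of entries is *thin* if it has at most $\sqrt\delta\,n_2$ entries on each line. In case (a), $\Omega$ has at most $\gamma^2\lambda_2^2\lesssim\delta n_2$ entries on each line, so it is thin.

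We write $\|Z\|_{L_q}=(\mathbb E\|Z\|^q)^{1/q}$ and $Z^\circ=Z-\mathbb EZ$. "With high probability" means with probability at least $1-(MN)^{-22}$. The maximum of at most $(MN)^2$ variables of $L_{2s}$ norm at most $a$ has $L_{2s}$ norm $O(a)$. By Markov's inequality, it is $O(a)$ with high probability.

We use Kirszbraun's extension theorem, the Sudakov–Fernique inequality and the following facts. Here $\omega,\omega'$ are independent standard Gaussian vectors.

- **(F1)** [8] Let $f$ be locally Lipschitz and of polynomial growth, with values in a finite-dimensional normed space. Then $\|f(\omega)^\circ\|_{L_q}\le\frac\pi2\|Df(\omega)\omega'\|_{L_q}$. In particular, $\|f(\omega)^\circ\|_{L_q}\lesssim K\sqrt q$ for real $K$-Lipschitz $f$.
- **(F2)** If $J$ is linear and $\|J\|\le K$, then adding an independent centered Gaussian vector to $J\omega'$ gives $KG$, with $G$ standard Gaussian. By Jensen's inequality, the moments of any seminorm of $J\omega'$ are at most those of $KG$.
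- **(F3)** [15] Let a set $\Xi$ have at most $\nu$ entries in each row and column, let $\mathcal P_\Xi$ be restriction to $\Xi$, and let $G$ be a standard Gaussian $M\times N$ matrix. Then $\mathbb E\|\mathcal P_\Xi G\|\lesssim\sqrt\nu+\sqrt s$. By (F1), the same bound holds in $L_{2s}$.
- **(F4)** [16] The singular values of a standard Gaussian $m\times r$ matrix, $r\le m$, are within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

A *left family* $A=(A_b)$ assigns to each block a matrix with $r_b$ columns supported on $I_b$. A *right family* $B=(B_b)$ is defined in the same way with $J_b$. Families carry the Euclidean norm $|A|^2=\sum_b\lambda_b^2\|A_b\|_F^2$. A standard Gaussian family thus has independent entries of variance $\lambda_b^{-2}$.

For $\mathcal S\subseteq\mathcal B$, let $A_{\mathcal S}$ be the horizontal concatenation of the $A_b$ with $b\in\mathcal S$. For a column index $y$ and a row index $x$, put
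$$A^y=A_{\{b:\,y\in J_b\}},\quad B^x=B_{\{b:\,x\in I_b\}},\quad [A]=\max_y\|A^y\|,\quad[B]=\max_x\|B^x\|.$$
Define $\Lambda(A,B)=\sum_b\lambda_bA_bB_b^\top$. Computing column by column, or row by row, gives
$$\|\Lambda(A,B)\|_F\le\min\big([A]\,|B|,\ |A|\,[B]\big).\tag{7}$$

### Gaussian inequalities

**Lemma A.1.** *Let $F_1,\dots,F_d$, $d\le3$, be $O(1)$-Lipschitz functions of $\omega$ with values in Euclidean spaces. Let $G_1,\dots,G_d$ be standard Gaussian vectors in those spaces, independent of each other and of $\omega$. Let $\beta$ be affine in each of $d$ arguments, with values in a finite-dimensional normed space. For $S\subseteq\{1,\dots,d\}$, let $\beta_S$ be the derivative of $\beta$ at $(F_1,\dots,F_d)$ in the arguments $j\in S$ and the directions $G_j$. Then*
$$\|\beta(F_1,\dots,F_d)^\circ\|_{L_q}\lesssim\sum_{S\ne\emptyset}\|\mathbb E_\omega\beta_S\|_{L_q}.$$
*If $\beta$ is linear or bilinear and the $F_j$ are centered, the right side is $\|\beta(G_1,\dots,G_d)\|_{L_q}$.*

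*Proof.* Condition on $(G_j)_{j\in S}$. Apply (F1), the chain rule, and then (F2) for fixed $\omega$. This gives
$$\|\beta_S-\mathbb E_\omega\beta_S\|_{L_q}\lesssim\sum_{j\notin S}\|\beta_{S\cup\{j\}}\|_{L_q}.$$
Iterate, starting from $S=\emptyset$. ∎

For matrices $a_{kl}$ with entries $a_{kl}(u,v)$, we consider four *flattenings* of the array $a$. These are the matrices whose row and column indices are $(u;vkl)$, $(ukl;v)$, $(uk;vl)$ and $(ul;vk)$.

**Lemma A.2.** *Let $g_k,g_l'$ be independent $s\times s$ matrices with independent $N(0,1/s)$ entries. Let $\Theta(g,g')$ be one of $g^\top g'$, $gg'^\top$ and $g\otimes g'^\top$. Suppose that the $a_{kl}$ have at most $(MN)^2$ rows and that all four flattenings have norm at most $\sigma$. Then $Z=\sum_{k,l}a_{kl}\otimes\Theta(g_k,g_l')$ satisfies $\|Z\|_{L_{2s}}\lesssim\sigma$.*

*Proof.* Wick's formula gives
$$\mathbb E\operatorname{tr}(ZZ^\top)^s=\sum_{\pi,\pi'}w(\pi,\pi')\operatorname{tr}\sum_{k\sim\pi,\ l\sim\pi'}a_{k_1l_1}a_{k_2l_2}^\top\cdots a_{k_{2s}l_{2s}}^\top .$$
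Here $\pi,\pi'$ are pairings of $\{1,\dots,2s\}$, and $k\sim\pi$ means that paired positions have equal labels. The weights $w$ are nonnegative and do not depend on $a$. Taking a single scalar coefficient shows that their sum is
$$\mathbb E\operatorname{tr}(\Theta\Theta^\top)^s\le s^2(\mathbb E\|g\|^{2s})^2\le C^{2s}.$$

Fix $\pi$ and $\pi'$. Between positions $t$ and $t+1$, record the current matrix index and the labels of all pairs that straddle this cut. The inner sum then becomes a product of $2s$ transfer matrices. In the $t$-th one, $k_t$ is part of the column index if $t$ opens its $\pi$-pair, and part of the row index if $t$ closes it. The same holds for $l_t$ and $\pi'$, and all other labels are carried unchanged. Each transfer matrix is therefore a flattening, or its transpose, tensored with an identity. So each trace is at most $(MN)^2\sigma^{2s}$. Take $2s$-th roots. ∎

For a left family $F$ and a right family $F'$, define the bilinear form
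$$\Phi(F,F'):(A,B)\mapsto\sum_{b,c\text{ far}}\langle F_bB_b^\top,\ A_cF_c'^\top\rangle.$$
Its norm is the supremum over $\sum\|A_b\|_F^2\le1$ and $\sum\|B_b\|_F^2\le1$. Let $\mathcal D$ be the set of coordinate projections of $\mathbb R^M$ that keep at most $\sqrt\delta\,n_2$ rows of each scale-2 row interval.

The next lemma collects the five inequalities that we need. Each also holds with rows and columns exchanged.

**Lemma A.3.** *Let $G,\tilde G$ be standard Gaussian left families and $G'$ a standard Gaussian right family, all independent. Let $D$ be any coordinate projection. Let $\mathcal S$ satisfy $\sum_{b\in\mathcal S:\,x\in I_b}(r_b+s)/n_b\le\delta'\le1$ for every row $x$. Then, for every block $c$, entry $e$ and column $y$,*
$$\|G_{\mathcal S}^\top D\tilde G_{\mathcal S}\|_{L_{2s}}\lesssim\sqrt{\delta'},\tag{8}$$
$$\Big\|R_c\sum_{b\text{ far from }c}\lambda_bG_bG_b'^\top\Big\|_{L_{2s}}=o(1)\lambda_c,\tag{9}$$
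$$\|\Phi(G,G')\|_{L_{2s}}=o(1),\tag{10}$$
$$\|\Lambda(G,G')_e\|_{L_2}\le\sqrt\delta,\qquad\|\Lambda(G,G')_e\|_{L_{2s}}\lesssim\sqrt{\delta s},\tag{11}$$
$$\Big\|\max_{D'\in\mathcal D}\|D'G^y\|\Big\|_{L_{2s}}=o(1).\tag{12}$$

*Proof.* For (8)–(10), enlarge the length of each scale-2 interval, and each $r_b$, to the next multiple of $s$. Keep the $\lambda_b$ and the relation "far" unchanged, and replace $D$ by the identity. The original matrices are submatrices of conditional expectations of the enlarged ones, so it suffices to bound the latter.

Group the rows and the columns into cells of size $s$, indexed for now by $x$ and $y$. Divide the $r_b$ columns of each block into groups of size $s$, indexed by $\alpha$ or $\beta$. A group $\alpha$ of block $b$ has weight $w_\alpha=s/\lambda_b^2$, and it covers $\asymp1/w_\alpha$ row cells and column cells. By (6), the groups covering any $(x,y)$ have total weight at most $\delta$. The $(x,\alpha)$ piece of $G$ is $\sqrt{w_\alpha}\,g_{x\alpha}$, with $g_{x\alpha}$ as in Lemma A.2.

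We apply that lemma with the following data. Coefficients vanish unless the groups cover the cells involved and satisfy the restrictions in the respective sums.

| | $u$ | $v$ | $k$ | $l$ | coefficient | $\Theta$ |
|---|---|---|---|---|---|---|
| (8) | $\alpha$ | $\beta$ | $(x,\alpha)$ | $(x,\beta)$ | $\sqrt{w_\alpha w_\beta}$ | $g^\top g'$ |
| (9) | $x$ | $y$ | $(x,\alpha)$ | $(y,\alpha)$ | $\sqrt{sw_\alpha}$ | $gg'^\top$ |
| (10) | $(x,\beta)$ | $(y,\alpha)$ | $(x,\alpha)$ | $(y,\beta)$ | $\sqrt{w_\alpha w_\beta}$ | $g\otimes g'^\top$ |

The flattening $(u;vkl)$ has at most one nonzero entry in each column, so its norm is its largest row norm. The squared row norms are $O(\delta')$, $O(\delta n_c)$ and $O(\delta)$ in the three cases. The flattening $(ukl;v)$ obeys the same bounds by symmetry.

The flattening $(uk;vl)$ is a direct sum of rank-one matrices.

- In (8), there is one for each $x$, of norm at most $\delta'$.
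- In (9), there is one for each $\alpha$. If $\alpha$ belongs to $b$, its norm is $\asymp\min(n_b,n_c)/\sqrt{n_b}\le\sqrt{n_c/\tau}$.
- In (10), there is one for each far pair $(\alpha,\beta)$, of norm $\asymp\sqrt{w_\alpha w_\beta}/\max(w_\alpha,w_\beta)\lesssim\tau^{-1/2}$.

In (8) and (9), the flattening $(ul;vk)$ has at most one nonzero entry in each row and column. Its norm is at most $\delta'$ and $\sqrt{\delta n_c}$ respectively. In (10), it is a direct sum over $(x,y)$ of matrices of Frobenius norm at most $\delta$. This proves (8)–(10).

For (11), condition on $G'$. The entry $e=(x,y)$ is Gaussian with variance $\sum_{b\ni e}\|G_b'(y,\cdot)\|^2$. This variance has mean at most $\delta$, and its square root is $n_2^{-1/2}$-Lipschitz. Now use (F1) and $s/n_2\le\delta$.

For (12), take a $1/2$-net of the unit sphere on each support of size $\lfloor\sqrt\delta\,n_2\rfloor$ in $\mathbb R^{m_2}$. The union $\mathcal N$ of these nets can be chosen with $\log|\mathcal N|\lesssim\sqrt\delta\log(1/\delta)\,m_2$. Put $m=\lceil\delta^{1/3}m_2\rceil$. For small $\delta$, a random choice gives unit vectors $\iota(u)\in\mathbb R^m$, $u\in\mathcal N$, whose pairwise inner products are at most $1/2$ in absolute value. For all vectors $a,a'$,
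$$\|u\otimes a-u'\otimes a'\|\le2\|\iota(u)\otimes a-\iota(u')\otimes a'\|.\tag{13}$$
This is clear if $u=u'$. Otherwise $\|a\|+\|a'\|$ lies between the two sides.

On a scale-2 row interval $I$, the matrix $G^y$ equals $g_IC_I$. Here the $g_I$ are independent standard Gaussian matrices and the $C_I$ are fixed diagonal matrices. Hence
$$\max_{D'\in\mathcal D}\|D'G^y\|\le2\sup\sum_I\langle g_I,\ u_I\otimes t_IC_Iw\rangle,$$
where the supremum is over unit vectors $t,w$ and over $u_I\in\mathcal N$. By (13) and Sudakov–Fernique, the expectation of the right side is at most $4\,\mathbb E\|D_0G^y\|$, where $D_0$ keeps the first $m$ rows of each interval. Lemma A.1 and (8) give
$$\mathbb E\|D_0G^y\|^2\lesssim m/m_2+\sqrt\delta=o(1).$$
The maximum in (12) is $n_2^{-1/2}$-Lipschitz, so (F1) completes the proof. ∎

### Independence of the tangent spaces

We realize the model as a function of one standard Gaussian vector $\omega$. It contains an $m_b\times r_b$ matrix $\omega_b^U$ and an $n_b\times r_b$ matrix $\omega_b^V$ for each block, and a scalar $\omega_e$ for each entry.

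Define $U_b$ from $2\omega_b^U/\sqrt{m_b}$ by lowering all singular values above 1 to 1, and define $V_b$ likewise. This operation is a projection onto a convex set. So the families $U,V$ are centered $O(1)$-Lipschitz functions of $\omega$. By (F4) and (6), with high probability they equal the polar factors of the Gaussian matrices, which have the required uniform distribution.

In case (b), choose $\theta$ with $\mathbb P(|\omega_e|\ge\theta)=p$, and set $(E_1)_e=\operatorname{sign}(\omega_e)1_{|\omega_e|\ge\theta}$.

We use two kinds of symmetry. A *flip* negates the $j$-th columns of $\omega_b^U$ and $\omega_b^V$, for one pair $(b,j)$. A *sign change* acts on the rows of these matrices, replacing every $(U_b,V_b)$ by $(D_1U_b,D_2V_b)$ for diagonal sign matrices $D_1,D_2$.

Let $\mathcal T$ be the space of tuples $h=(h_b)$ with $h_b\in T_b$. For any tuple of matrices, put $\|h\|_F^2=\sum_b\|h_b\|_F^2$ and $\Sigma h=\sum_bh_b$.

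**Proposition A.4.** *Let $\mathcal E$ be the event that all $U_b,V_b$ have orthonormal columns, that $[U],[V]\le2$, and that the following hold for all $h\in\mathcal T$, thin sets $\Xi$ and blocks $c$:*
$$\tfrac14\|h\|_F^2\le\|\Sigma h\|_F^2\le\tfrac74\|h\|_F^2,\tag{14}$$
$$\|\mathcal P_\Xi\Sigma h\|_F^2\le\tfrac1{40}\|h\|_F^2,\tag{15}$$
$$\Big\|R_c\sum_{b\text{ near }c,\ b\ne c}\lambda_bE_b\Big\|\le0.9\lambda_c.\tag{16}$$
*Then $\mathcal E$ is invariant under flips and sign changes, and $\mathbb P(\mathcal E^c)\le(MN)^{-20}$.*

*Proof.* The invariance is clear from the definition. By Lemma A.1, (8) bounds $(U_{\mathcal S}^\top DU_{\mathcal S})^\circ$, while (10) and (12) hold with $U,V$ in place of $G,G'$. Distinct columns of the family $U$ are uncorrelated. Each column of $U_b$ has covariance $\vartheta_b/m_b$ times the identity on $I_b$, with $1-o(1)\le\vartheta_b\le1$.

For $b$ near $c$, let $U_{b|c}$ be $U_b$ restricted to the rows $I_c$ and multiplied by $\sqrt{m_b/|I_b\cap I_c|}\lesssim\sqrt\tau$. Define $V_{b|c}$ likewise. Each of the following, and its analogue for $V$, holds with high probability:

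- $\|(U^y)^\top U^y-I\|=o(1)$ for all $y$, by (8) with $\delta'=\delta$.
- For every $c$, the concatenation of the $U_{b|c}$ over $b$ near $c$ has norm at most $1+o(1)$, by (8) with $\delta'=O(\tau^2\delta)$.
- $\|\Phi(U,V)\|=o(1)$.
- $\|DU^y\|=o(1)$ for all $y$ and all $D\in\mathcal D$.

Assume all of these. Write $h_b=U_bB_b^\top+A_bV_b^\top$ with $U_b^\top A_b=0$. Put $a_1^2=\sum\|A_b\|_F^2$ and $a_2^2=\sum\|B_b\|_F^2$, so that $\|h\|_F^2=a_1^2+a_2^2$. The last item, applied column by column and row by row, gives (15). The first and third items give
$$\|\Sigma h\|_F^2=(1+o(1))\|h\|_F^2+2\sum_{b,c\text{ near},\ b\ne c}\langle U_b^\top A_c,\ B_b^\top V_c\rangle.$$
The $(b,c)$ term of the sum equals
$$\Big(\frac{|I_b\cap I_c|\,|J_b\cap J_c|}{m_bn_c}\Big)^{1/2}\langle U_{b|c}^\top A_c,\ B_b^\top V_{c|b}\rangle.$$
The prefactor is at most $2^{-1/2}$, because one block strictly contains the other. By Cauchy–Schwarz and the second item, the sum is at most $(2^{-1/2}+o(1))a_1a_2$ in absolute value. Since $2^{-1/2}<3/4$, this proves (14).

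The matrix in (16) is $\sum_b\lambda_b\sqrt{|b\cap c|/|b|}\,U_{b|c}V_{b|c}^\top$. By (6), every coefficient is at most $\frac{5}{4\sqrt2}\lambda_c<0.89\lambda_c$. The second item now gives (16). ∎

### Optimality condition

We use the following standard criterion; see [17].

**Lemma A.5.** *If $T_1+\dots+T_L$ is a direct sum and some $Q$ satisfies (4) with strict inequalities, then (1) is exact.*

*Proof.* Let $\sum_i\Delta_i=0$. By the subgradient inequality, adding $\{\Delta_i\}$ to $\{X_i\}$ raises the objective by at least
$$\sum_i\big(\lambda_i-\|\mathcal P_{T_i^\perp}Q\|_{(i)}^*\big)\|\mathcal P_{T_i^\perp}\Delta_i\|_{(i)}.$$
This is positive unless $\Delta_i\in T_i$ for every $i$, and in that case every $\Delta_i$ is zero. ∎

### Construction of the certificate

The constraints of scale 1 are built into the entrywise map
$$\Pi(W)_e=\lambda_1\Gamma_e+(1-|\Gamma_e|)\,\psi(W_e).$$

- In case (a), let $\Gamma=E_1$, $\psi(t)=t$ and $\Xi(W)=\Omega$.
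- In case (b), let $\Gamma_e=\operatorname{sign}(\omega_e)\min\{1,(|\omega_e|-\theta+1)_+\}$, and let $\psi$ clip to $[-1,1]$. Put $\Xi(W)=\{e:\Gamma_e\ne0\text{ or }|W_e|>1/2\}$.

In both cases $\Omega=\{e:|\Gamma_e|=1\}$, and $\Pi(W)=W$ outside $\Xi(W)$. The map $\Pi$ is 1-Lipschitz in $W$ and 3-Lipschitz in $\omega$. In case (b), a Gaussian shift and Cauchy–Schwarz give $\mathbb P(\Gamma_e\ne0)\lesssim\sqrt p\le\delta$.

Let $\omega\in\mathcal E$. For $q=(Q_b)\in\mathcal T$, define
$$W=\Sigma q,\qquad H_b=R_b\Pi(W)-Q_b,\qquad\Psi(q)_b=\lambda_bE_b-\mathcal P_bH_b.$$
We iterate $q^{k+1}=\Psi(q^k)$ from $q^0=(\lambda_bE_b)$. Write
$$Q_b^k=\lambda_bE_b+Z_b^k,\qquad Z_b^k=\lambda_b\big(U_b(B_b^k)^\top+A_b^kV_b^\top\big),\tag{17}$$
where $\lambda_bB_b^k=(Z_b^k)^\top U_b$ and $\lambda_bA_b^k=(I-U_bU_b^\top)Z_b^kV_b$. Then
$$\lambda_bB_b^{k+1}=-(H_b^k)^\top U_b,\qquad\lambda_bA_b^{k+1}=-(I-U_bU_b^\top)H_b^kV_b.\tag{18}$$

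We call step $k$ *good* if the following hold.

- **(C1)** $[A^k]\le1$ and $[B^k]\le1$.
- **(C2)** $\|H_b^k\|\le0.95\lambda_b$ for all $b$.
- **(C3)** $\Xi(W^k)$ is thin. In case (a), also $|W_e^k|\le\lambda_1/2$ for all $e\notin\Omega$.

Let $\mathcal G_k$ be the part of $\mathcal E$ on which steps $0,\dots,k$ are good, and let $\mathcal G_{-1}=\mathcal E$.

We first record how $\Psi$ acts on differences. For any $W$ and $W'$,
$$\Pi(W)-\Pi(W')=(I-\Delta)(W-W'),$$
where $\Delta$ multiplies each entry by a number in $[0,1]$. This number can be taken to be zero wherever $\Gamma_e=0$ and $\psi$ fixes both $W_e$ and $W_e'$. With $\Sigma^*Z=(\mathcal P_bZ)_b$, it follows that
$$\Psi(q)-\Psi(q')=\mathcal M_\Delta(q-q'),\qquad\mathcal M_\Delta=I-\Sigma^*(I-\Delta)\Sigma\quad\text{on }\mathcal T.$$
By (14), we always have $\|\mathcal M_\Delta\|\le1$. If $\Delta$ is supported on a union of two thin sets, then (14) and (15) give
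$$\|\mathcal M_\Delta\|\le\tfrac34+\tfrac2{40}=\tfrac45.\tag{19}$$
Since $\|q^0\|_F\lesssim\sqrt{MN}$ and $\lambda_1\lesssim\sqrt s$, we have $\|q^{k+1}-q^k\|_F\le\|q^1-q^0\|_F\lesssim\sqrt{sMN}$. Therefore, on $\mathcal E$ and for $k\le100s+1$,
$$|A^k|,\ |B^k|,\ \|W^k\|_F\le MN.\tag{20}$$

**Lemma A.6.** *The families $A^k,B^k$ are $O(1)$-Lipschitz functions of $\omega\in\mathcal G_{k-1}$. The matrix $W^k$ is $O(1)$-Lipschitz in Frobenius norm on the part of $\mathcal G_{k-1}$ where (C1) holds at step $k$. The constants do not depend on $k$.*

*Proof.* Take $\omega,\omega'\in\mathcal G_k$ at distance $d$. We drop the index $k$ and use primes for objects at $\omega'$. Put
$$Q_b''=\lambda_b\big(E_b+U_bB_b'^\top+A_b'V_b^\top\big)\in T_b.$$
By (C1), $\|q''-q'\|_F\lesssim d$. By (C1) and (7), $\|\Sigma q''-\Sigma q'\|_F\lesssim d$. Set $h=q-q''\in\mathcal T$. Then, in Frobenius norm,
$$\Pi(W)-\Pi'(W')=(I-\Delta)\Sigma h+O(d),$$
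where $\Delta$ is supported on $\Xi(W)\cup\Xi'(W')$. By (C3), this is a union of two thin sets. Next,
$$\Psi(q)_b-\Psi'(q')_b=\lambda_b(E_b-E_b')-(\mathcal P_b-\mathcal P_b')H_b'-\mathcal P_b(H_b-H_b').$$
By (C2), the first two terms have Frobenius norm $O(\lambda_b)(\|U_b-U_b'\|_F+\|V_b-V_b'\|_F)$. Over all blocks they contribute $O(d)$. The third terms form the tuple $\mathcal M_\Delta h+O(d)$, since $\|\Sigma^*\|\le\sqrt2$. So (19) gives
$$\|q^{k+1}(\omega)-q^{k+1}(\omega')\|_F\le\tfrac45\|q^k(\omega)-q^k(\omega')\|_F+O(d).$$
By induction, $q^k$ is $O(1)$-Lipschitz on $\mathcal G_{k-1}$, uniformly in $k$. On that event $\|Z_b^k\|\le2\lambda_b$, so the formulas following (17) show that $A^k$ and $B^k$ are $O(1)$-Lipschitz. The last claim follows from (7) and
$$W^k=\Lambda(U,V+B^k)+\Lambda(A^k,V).\qquad∎$$

**Lemma A.7.** *We have $\mathbb E[1_{\mathcal E}W_e^k]=0$ for all $e\notin\Omega$ in case (a), and for all $e$ in case (b). In both cases, $\mathbb E[1_{\mathcal E}(\Pi(W^k)-\lambda_1\mathbb E\Gamma)]=0$.*

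*Proof.* In case (b), negating all $\omega_b^U$ and all $\omega_e$ preserves $\mathcal E$ and negates $\Gamma$, $W^k$ and $\Pi(W^k)$.

In case (a), $\Pi(W)=\lambda_1E_1+\mathcal P_{\Omega^c}W$. With $\Omega$ fixed, the iteration is affine in the values of $E_1$ on $\Omega$:
$$W^k=W_0+\sum_{f\in\Omega}(E_1)_f\,W_f,$$
where the matrices $W_0,W_f$ depend only on $U,V$. Replacing $(U,V,E_1)$ by $(D_1U,D_2V,D_1E_1D_2)$ replaces $W^k$ by $D_1W^kD_2$. A sign change therefore sends $W_0$ to $D_1W_0D_2$. For $f=(x,y)$, it sends $W_f$ to $(D_1)_{xx}(D_2)_{yy}D_1W_fD_2$. Averaging over $D_1,D_2$ shows that $\mathbb E[1_{\mathcal E}W_0]=0$ and that $\mathbb E[1_{\mathcal E}W_f]$ is supported on $\{f\}$. Both claims follow. ∎

**Proposition A.8.** *For $-1\le k\le100s$, we have $\mathbb P(\mathcal G_k^c)\le(k+2)(MN)^{-20}$. Moreover, every column $a$ of every $A_b^{k+1}$ and $B_b^{k+1}$ satisfies $\mathbb E[1_{\mathcal G_k}\|a\|^2]\le\sqrt\delta$.*

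*Proof.* The case $k=-1$ follows from Proposition A.4, since $A^0=B^0=0$. Assume the statement for $k-1$. No constant below depends on $k$.

*Step 1: extension, and (C1).* A flip preserves $q^k$ and $\mathcal G_{k-1}$. It negates the corresponding column in each of $U,V,A^k,B^k$ and fixes all other columns.

Extend $A^k$ and $B^k$ from $\mathcal G_{k-1}$ to all $\omega$, using Lemma A.6 and Kirszbraun's theorem. Project the values onto the ball of radius $MN$. Then average the conjugates of each extension over the group generated by the flips. We obtain $O(1)$-Lipschitz families $\bar A,\bar B$ that transform under flips in the same way, and that agree with $A^k,B^k$ on $\mathcal G_{k-1}$ by (20). In particular they are centered, and distinct columns of each are uncorrelated.

By the induction hypothesis, each of their columns has mean squared norm at most $2\sqrt\delta$. So $\mathbb E(\bar A^y)^\top\bar A^y$ is diagonal with norm at most $2\sqrt\delta$, and likewise for $\bar B^x$. Lemma A.1 and (8) give
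$$\|[\bar A]\|_{L_{2s}}+\|[\bar B]\|_{L_{2s}}\lesssim\delta^{1/4}.\tag{21}$$
Thus $[\bar A],[\bar B]\le1$ with high probability. Let $\mathcal G'$ be the part of $\mathcal G_{k-1}$ on which this holds. Then (C1) holds on $\mathcal G'$, and $\mathbb P(\mathcal G'^c)\le(MN)^{-19}$.

Define $\bar Z_b$ and $\bar Q_b$ from $\bar A,\bar B$ by (17), and put $\bar W=\sum_b\bar Q_b$. By (21),
$$\|\bar Z_b\|_{L_{2s}}\lesssim\delta^{1/4}\lambda_b.\tag{22}$$
By Lemma A.6, the restriction of $W^k$ to $\mathcal G'$ has an $O(1)$-Lipschitz extension $\hat W$ with $\|\hat W\|_F\le MN$. Put $\xi=\Pi(\hat W)-\hat W$. On $\mathcal G'$ we have
$$\bar W=\hat W=W^k,\qquad \bar W+\xi=\Pi(W^k).$$
All these matrices have Frobenius norm at most $(MN)^2$. The complement of $\mathcal G'$ therefore affects their means and second moments by $O((MN)^{-15})$, which is negligible. Lemma A.7 and the hypothesis on $E_1$ now give
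$$\|R_c\mathbb E(\bar W+\xi)\|\lesssim\delta\lambda_c\quad\text{for every block }c.\tag{23}$$

*Step 2: (C3).* Lemma A.1 and (11) give $\|\bar W_e^\circ\|_{L_2}\lesssim\sqrt\delta$ and $\|\bar W_e^\circ\|_{L_{2s}}\lesssim\sqrt{\delta s}$. In case (a), the means outside $\Omega$ are negligible by Lemma A.7, and $\lambda_1\ge\sqrt s$. So with high probability $|\bar W_e|\le\lambda_1/2$ for all $e\notin\Omega$.

Let $\nu$ be the largest number of entries of $\Xi(\hat W)$ on a line. We claim that
$$\|\sqrt\nu\|_{L_{2s}}\lesssim\sqrt{\delta n_2}.\tag{24}$$
In case (a) this is already known. In case (b), the count on a line $\ell$ is at most
$$\#\{e\in\ell:\Gamma_e\ne0\}+4\|\mathcal P_\ell\hat W\|_F^2.$$
The first term is binomial with mean $O(\delta n_2)$, so its $L_s$ norm is $O(\delta n_2+s)$. For the second term, Lemma A.7 and the variance bound give $\mathbb E\hat W_e^2\lesssim\delta$. By (F1), $\|\mathcal P_\ell\hat W\|_F$ then has $L_{2s}$ norm $O(\sqrt{\delta n_2}+\sqrt s)$. Since $s\le\delta n_2$, this proves (24). In particular, $\Xi(\hat W)$ is thin with high probability.

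*Step 3: the correction $\xi$.* The map $\xi$ is $O(1)$-Lipschitz and vanishes outside $\Xi(\hat W)$. A real Lipschitz function has zero gradient almost everywhere on its zero set. So for almost every $\omega$, the range of $D\xi(\omega)$ consists of matrices supported on $\Xi(\hat W)$. This set has $O(\nu n_c/n_2)$ entries in each row and column of a block $c$. Apply (F1), then (F2) and (F3) for fixed $\omega$, and finally (24):
$$\|R_c\xi^\circ\|_{L_{2s}}\lesssim\sqrt{n_c/n_2}\,\|\sqrt\nu\|_{L_{2s}}+\sqrt s\lesssim\sqrt\delta\,\lambda_c.\tag{25}$$

*Step 4: (C2).* Since $\mathbb EE_b=0$, the matrix $H_c^k$ coincides on $\mathcal G'$ with
$$\bar H_c=R_c\mathbb E(\bar W+\xi)+R_c\xi^\circ-\mathbb E\bar Z_c+R_c\sum_{b\ne c}\bar Q_b^\circ.\tag{26}$$
By (23), (25) and (22), the first three terms have $L_{2s}$ norm $o(1)\lambda_c$. By Lemma A.1 and (9), so does the part of the last sum over blocks far from $c$.

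For the near blocks, write $\bar Q_b^\circ=\lambda_bE_b+\bar Z_b^\circ$. By (22), the terms $\bar Z_b^\circ$ contribute $O(\tau^3\delta^{1/4})\lambda_c=o(1)\lambda_c$ in total. What remains is the matrix in (16). So with high probability, every $\bar H_c$ is within $0.05\lambda_c$ of that matrix, which gives (C2) on $\mathcal G'$.

Steps 1, 2 and 4 remove from $\mathcal G_{k-1}$ an event of probability at most $(MN)^{-20}$. This proves the first assertion.

*Step 5: the next coefficients.* Let $u$ be a column of $U_c$. We show that
$$\|\bar H_c^\top u\|_{L_2}\lesssim\sqrt\delta\,\lambda_c.\tag{27}$$
The first two terms of (26) are covered by (23) and (25). For the third, $\bar Z_c$ has rank at most $2r_c$, so (22) gives
$$\mathbb E\|(\mathbb E\bar Z_c)^\top u\|^2\le\|\mathbb E\bar Z_c\|_F^2/m_c\lesssim r_c\lambda_c^2/m_c\lesssim\delta\lambda_c^2.$$
The last term contributes two expressions of the form $(R_c\Lambda'(F_1,F_2)^\circ)^\top u$. Here $\Lambda'$ is $\Lambda$ with block $c$ omitted, and $(F_1,F_2)$ is $(U,V+\bar B)$ or $(\bar A,V)$. Apply Lemma A.1 with $F_3=\lambda_cu$. All terms but one vanish:

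- If $3\notin S$, the flip that negates $u$ also negates $\beta_S$, so $\mathbb E_\omega\beta_S=0$.
- If $S=\{3\}$, the mean vanishes by the centering.
- If $S=\{1,3\}$ or $S=\{2,3\}$, it vanishes because $F_1$ and $F_2$ are centered.

By (11), the squared $L_2$ norm of the remaining term is
$$\lambda_c^{-2}\,\mathbb E\|R_c\Lambda'(G,G')\|_F^2\le\delta m_cn_c/\lambda_c^2\le\delta\lambda_c^2.$$
This proves (27). The same argument bounds $\bar H_cv$ for each column $v$ of $V_c$. By (18), the second moments in the proposition are $O(\delta)$, which is at most $\sqrt\delta$ for small $\delta$. ∎

### Proof of Theorem IV.2

Let $k=100s$. By Proposition A.8, $\mathbb P(\mathcal G_k)\ge1-(MN)^{-10}$. Fix $\omega\in\mathcal G_k$. By (C3) and (19),
$$\|q^{k+1}-q^k\|_F\le(4/5)^k\|q^1-q^0\|_F\le(MN)^{-21}.$$

Consider the closed ball of radius $1/4$ about $q^k$ in $\mathcal T$. On this ball, every entry of $W$ is within $1/2$ of that of $W^k$, by (14). For any two points of the ball, $\Delta$ can therefore be taken to be supported on the thin set $\Xi(W^k)$. By (19), $\Psi$ is a $4/5$-contraction of the ball into itself. Its fixed point $q$ lies within $5(MN)^{-21}$ of $q^k$.

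Put $Q=\Pi(\Sigma q)$. For every block $b$, the fixed point equation gives
$$R_bQ=Q_b+H_b=\lambda_bE_b+(I-U_bU_b^\top)H_b(I-V_bV_b^\top).$$
By (C2) and the distance bound, $\|H_b\|<\lambda_b$. So (4) holds with strict inequality for $i\ge2$.

On $\Omega$ we have $Q=\lambda_1E_1$. Let $e\notin\Omega$. In case (a), (C3) and the distance bound give $|Q_e|<\lambda_1$. In case (b), $|Q_e|\le1+|\Gamma_e|<2=\lambda_1$. So (4) holds with strict inequality for $i=1$ as well.

Finally, suppose that $h\in\mathcal T$ and $\Sigma h\in T_1$. The set $\Omega\subseteq\Xi(W^k)$ is thin, so (14) and (15) give $\frac14\|h\|_F^2\le\frac1{40}\|h\|_F^2$. Hence $h=0$, and the sum of the $T_i$ is direct. Lemma A.5 completes the proof. ∎

## Appendix B. Proofs of Propositions IV.1 and V.1

*Proof of Proposition IV.1.* Let $u$ be a left singular vector of a nonzero block of $X_j$, and place $u$ in a single column of that block. The resulting matrix lies in $T_j$ and has $\|\cdot\|_{(j)}^*=1$. One of the $m_j/m_i$ pieces of $u$ has squared norm at least $m_i/m_j$. So $\mu_{ij}\ge\sqrt{m_i/m_j}$.

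Next, take a left singular vector from each of the $k$ given blocks, and place these vectors in their common column. This matrix lies in $T_i$, with $\|\cdot\|_{(i)}^*=1$ and $\|\cdot\|_{(j)}^*=\sqrt k$. Thus $\mu_{ij}\mu_{ji}\ge\sqrt{km_i/m_j}\ge1/4$, whereas (5) implies $\mu_{ij}\mu_{ji}<1/4$. ∎

*Proof of Proposition V.1.*

1) We first show that exactness depends only on the singular vectors and $E_1$. Let $f$ be the objective. Suppose that a tuple $X$ is recovered exactly, and that $X'$ has the same singular vectors and signs. For small $t>0$,
$$f(X)=f(X-tX')+tf(X').$$
If some $X''\ne X'$ had the same sum as $X'$ and $f(X'')\le f(X')$, then $X-tX'+tX''$ would contradict the uniqueness of $X$.

The set of singular vectors that give exactness is semialgebraic. If it has positive measure, it has an interior point. Taking distinct singular values, we obtain a nonempty open set of exactly recovered tuples in the manifold of tuples with ranks $r_b$ and signs $E_1$. Summation is continuous and injective on this set. By invariance of domain, the dimension $|\Omega|+\sum_br_b(m_b+n_b-r_b)$ is at most $MN$. If the rank is constant on each scale, this dimension is at least $\rho MN/2$.

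2) Let $Q$ satisfy (4). Then $|Q_e|=\lambda_1$ on $\Omega$ and $\|Q\|_{(2)}^*\le\lambda_2$. Also $\lambda_2^2\le\frac{25}{4}\max(m_2,n_2)$. Therefore
$$|\Omega|\log(MN)\le\|Q\|_F^2\le\frac{MN}{m_2n_2}\min(m_2,n_2)\,\lambda_2^2\le7MN.$$

3) Suppose that row $x$ of a block $b\in P_2$ lies entirely in $\Omega$. Let $u,v$ be the first columns of $U_b,V_b$. Condition (4) gives $(R_bQ)v=\lambda_2u$, and hence
$$\lambda_1\sum_{y\in J_b}(E_1)_{xy}v_y=\lambda_2u_x.$$
This has probability zero, because $u_x$ has a continuous distribution and is independent of $v$ and $E_1$. There are $MN/n_2$ disjoint rows of scale-2 blocks, and each lies in $\Omega$ independently with probability $p^{n_2}$. The probability that none does is at most $\exp(-p^{n_2}MN/n_2)$. ∎
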